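\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Localizing multivariate dependence by ranks of distances: a finite-sample bound and the total variation limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the dependence between two random vectors can be localized without assumptions. An observation is a point of dependence if the joint density differs there from the product of the marginal densities. From the $2\times2$ tables of the Heller--Heller--Gorfine test we construct a lower confidence bound for the number of such points. It holds for all subsets of the sample at once, for every distribution and every sample size. For every fixed distribution in finite dimensions, the certified fraction of the sample converges to the total variation distance between the joint law and the product of its marginals. If the marginals have no atoms, no procedure that is valid for all distributions is asymptotically better, in any fixed region. We prove corresponding results for selecting observations under control of the false discovery proportion.
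\end{abstract}

\section{Introduction}

A significant test of independence is seldom the end of an analysis. A geneticist who finds that two groups of genes are associated will want to know in which subjects the association shows itself. In brain imaging, one asks in which scans two areas act together.

Let $X\in\R^p$ and $Y\in\R^q$ have joint law $P$ and marginal laws $\mu$ and $\nu$, and put $Q=\mu\otimes\nu$. We observe $N\ge3$ independent copies $Z_k=(X_k,Y_k)$. Write $P=rQ+P_s$ with $P_s$ singular with respect to $Q$, and set $r=\infty$ on a $Q$-null set that carries $P_s$. When densities exist, $r$ is the joint density divided by the product of the marginal densities. Following Heller, Heller and Gorfine (2013), henceforth HHG, we call $z$ a \emph{point of dependence} if $r(z)\ne1$. It is a point of \emph{positive} dependence if $r(z)>1$.

HHG tested independence by summing Pearson's statistic over $N(N-1)$ tables built from ranks of distances. They closed by asking how to localize the dependence, and how to find the dependent sub-vectors. We take the first question literally: which observations are points of dependence? We want an error guarantee that holds for every $P$, although $r$ may oscillate on scales that the sample cannot resolve.

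This paper determines how much can be said under such a guarantee, and shows that the HHG tables suffice to say it. The answer depends on
\[
\ell=\min(1,1/r),\qquad P_0=\ell P=\min(r,1)\,Q .
\]
Here $P_0$ is the largest measure below both $P$ and $Q$. Its mass is $1-\mathrm{TV}(P,Q)$, where $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

First, we give an upper confidence bound, simultaneous over all subsets of the sample, for the number of observations that are not points of positive dependence. For the observations in a fixed Borel set $A$ the bound equals $NP_0(A)+o_P(N)$. This holds for every fixed $P$ on $\R^p\times\R^q$, singular laws included, and for any norms.

Second, we prove a finite-sample converse for marginals without atoms. Any procedure valid for all laws remains valid when observation $k$ is labelled null at random with probability $\ell(Z_k)$. Consequently $P_0(A)$ cannot be improved. If $P$ has a Lebesgue density, it cannot be improved even by procedures that are valid only for infinitely differentiable densities.

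Third, we select observations under control of the false discovery proportion. For marginals without atoms, the selected fraction is asymptotically the largest possible, at every level with at most one exception. On H\"older classes of smoothness at most one, with densities bounded below and a level that is not degenerate, the shortfall has the minimax order among such valid rules, up to a logarithmic factor.

Earlier methods describe local dependence by an estimated function (Holland and Wang, 1987; Berentsen and Tj{\o}stheim, 2014), or test it on a family of regions. The latter include the scans of Ma and Mao (2019) and Gorsky and Ma (2022), and the post hoc test of arXiv:2512.20280. Rejecting a region does not tell how many of its observations are points of dependence. Simultaneous bounds of our type originate with Genovese and Wasserman (2006) and Goeman and Solari (2011), and our linear program is a fractional form of the interpolation of Blanchard, Neuvial and Roquain (2020). The random labels form a two-groups model (Efron et al., 2001), in which thresholding the local false discovery rate is known to be optimal (Sun and Cai, 2007). The closest work we know of is that of Michel, N\"af and Meinshausen (2020), who use such labels to bound the total variation distance between two populations from below. Our converse is in the spirit of Donoho (1988) and Barber (2020). Finally, Pan et al.\ (2020), Wang et al.\ (2024), Chen and Dubey (2024) and Zhou and M\"uller (2025) show that the HHG tables identify independence under conditions on densities or supports. We need a one-sided statement without such conditions, which is Lemma~\ref{lem-compare}.

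\section{The new localization procedure}\label{sec-new}

Let $H=\{k:r(Z_k)\le1\}$ index the observations that are not points of positive dependence. Suppose that an oracle supplies a product of balls $R$. However irregular $r$ may be,
\[
P(R\cap\{r\le1\})\le Q(R).
\]
Up to sampling error, then, $R$ holds no more members of $H$ than its expected count under independence. Any excess consists of points of dependence. Lacking an oracle, we impose this restriction on all the HHG tables together, and ask how large $H$ can still be.

Write $|\cdot|$ for the chosen norms on $\R^p$ and $\R^q$. For $z=(x,y)$ and $z'=(x',y')$ let
\[
R(z,z')=\{(x'',y''):|x''-x|\le|x'-x|,\ |y''-y|\le|y'-y|\}.
\]
For $i\ne j$, the HHG table classifies the other $N-2$ observations according to whether $|X_k-X_i|\le|X_j-X_i|$ and whether $|Y_k-Y_i|\le|Y_j-Y_i|$. Let $A_{1\cdot}(i,j)$ count those satisfying the first inequality, and $A_{\cdot1}(i,j)$ those satisfying the second. The observations satisfying both form the cell
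\[
\mathcal C(i,j)=\{k\ne i,j: Z_k\in R(Z_i,Z_j)\}.
\]
Fix $\alpha\in(0,1)$ and put $L=\log(N^3/\alpha)$. Define the expected count and the \emph{capacity} of the cell by
\[
\lambda(i,j)=\frac{\{A_{1\cdot}(i,j)+\frac12\}\{A_{\cdot1}(i,j)+\frac12\}}{N-1},\quad
c(i,j)=\Big\lfloor\min_{1\le m\le N}\{m-1+\lambda(i,j)e^{L/m}\}\Big\rfloor ,
\]
where $m$ is an integer. If $L\le N$, then taking $m=\lceil(\lambda L)^{1/2}\rceil$ for $\lambda\ge L$, and $m=\lceil L\rceil$ otherwise, gives
\begin{equation}\label{eq-cap}
c\le\lambda+3(\lambda L)^{1/2}+3L .
\end{equation}
Let $\mathcal V$ be the set of $v\in[0,1]^N$ with $\sum_{k\in\mathcal C(i,j)}v_k\le c(i,j)$ for all $i\ne j$. For weights $s\in[0,1]^N$, our bound is
\[
\bar V(s)=\max_{v\in\mathcal V}\sum_{k=1}^N s_kv_k .
\]
We identify a subset $I$ of the sample with its indicator vector, and report that $I$ contains at least $|I|-\bar V(I)$ points of positive dependence. For the whole sample, this is the least total weight that must be removed to bring every cell within its capacity. The bound depends on the data only through ranks of distances.

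\begin{theorem}\label{thm-main}
Let $P$ be any law on $\R^p\times\R^q$, and let the distances be given by any norms.
\begin{enumerate}
\item For every $N\ge3$, with probability at least $1-\alpha$,
\[
\sum_{k\in H}s_k\le\bar V(s)\quad\text{for all } s\in[0,1]^N .
\]
\item Let $N\to\infty$ with $P$ fixed and $\log(1/\alpha)=o(N)$. For every Borel function $s:\R^{p+q}\to[0,1]$,
\[
N^{-1}\bar V\{s(Z_1),\dots,s(Z_N)\}\to\int s\,dP_0\quad\text{in probability}.
\]
In particular, the certified fraction of the sample tends to $\mathrm{TV}(P,Q)$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Part 1 allows the subset to be chosen after inspecting the data. Since $\bar V$ is monotone, the convergence in part 2 is uniform over any class of regions with finite $L^1(P)$ bracketing numbers.

\subsection{Selecting observations and sub-vectors}

Suppose that at most a fraction $\gamma\in(0,1)$ of the selected observations may belong to $H$. Compute $\bar V$ with $\alpha/2$ in place of $\alpha$. Find the largest integer $m\ge1$ for which some $s\in[0,1]^N$ satisfies
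\begin{equation}\label{eq-select}
\sum_ks_k=m,\qquad \bar V(s)\le\gamma m-(2m/\alpha)^{1/2}.
\end{equation}
Take the lexicographically first such $s$, and form $D$ by including each $k$ independently with probability $s_k$. If there is no such $m$, let $D$ be empty. The benchmark is
\[
b(\gamma)=\max\Big\{\int s\,dP:\ 0\le s\le1,\ \int s\,(\ell-\gamma)\,dP\le0\Big\},
\]
which is attained by selecting the largest values of $r$.

\begin{theorem}\label{thm-select}
For every $P$ and $N\ge 3$, $\Pr(|D\cap H|>\gamma|D|)\le\alpha$. If $P$ and $\alpha$ are fixed and $\gamma$ differs from the $P$-essential infimum of $\ell$, then $|D|/N\ge b(\gamma)-o_P(1)$.
\end{theorem}

Sub-vectors need only a Bonferroni correction. For non-empty sets $\mathcal I$ and $\mathcal J$ of coordinates, compute $\bar V$ from $(X_{\mathcal I},Y_{\mathcal J})$ at level $\alpha(2p)^{-|\mathcal I|}(2q)^{-|\mathcal J|}$. These levels sum to less than $\alpha$, so all the bounds hold together. Declaring a pair of sub-vectors dependent when its bound for the whole sample is below $N$ therefore controls the familywise error rate in the strong sense. For a pair of fixed dimensions and fixed law, part 2 of Theorem~\ref{thm-main} still applies when $p$ and $q$ grow with $\log(pq)=o(N)$.

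\subsection{Computational complexity}

Sorting each row of the two distance matrices gives all the $\lambda(i,j)$ in $O(N^2\log N)$ operations. The function minimized in $c(i,j)$ is convex in $m$, so the capacities cost the same order. Then $\bar V(s)$ is a linear program with $N$ variables and $N(N-1)$ cell constraints, and can be solved in polynomial time. Its dual is
\begin{equation}\label{eq-dual}
\bar V(s)=\min_{w\ge0}\Big\{\sum_{i\ne j}w_{ij}c(i,j)+\sum_k\Big(s_k-\sum_{(i,j):\,k\in\mathcal C(i,j)}w_{ij}\Big)_+\Big\}.
\end{equation}
Every $w\geq0$ gives a valid bound, so the optimization may be stopped early. The non-zero weights show which tables carry the evidence. For each $m$, \eqref{eq-select} is a linear feasibility problem in $(s,w)$.

\section{Optimality}\label{sec-opt}

We allow a competitor two advantages. It may use the full data, and it need only claim that $r\ne1$. Its errors are thus counted in $H_{=}=\{k:r(Z_k)=1\}$. Let $U_1,\dots,U_N$ be independent uniform variables on $[0,1]$, independent of the data, and put
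\[
H_*=\{k:U_k\le\ell(Z_k)\},\qquad\text{so that}\qquad H_{=}\subseteq H\subseteq H_* .
\]
A \emph{loss} is a Borel function $\Lambda(z_1,\dots,z_N;I)\in[0,1]$ that is non-decreasing in the set $I$ of null observations. The familywise error rate, the false discovery rate, and the error probabilities in Section~\ref{sec-new} are all expected losses. For a randomized procedure we first average over its randomization.

\begin{theorem}\label{thm-reduce}
Suppose that $\mu$ and $\nu$ have no atoms. For every $N$ and every loss,
\[
E_P\,\Lambda(Z_1,\dots,Z_N;H_*)\le\sup_{P'}E_{P'}\,\Lambda(Z_1,\dots,Z_N;H_{=}),
\]
where $P'$ ranges over the laws with marginals $\mu$ and $\nu$, and $H_=$ is computed from $P'$. If $P$ has a Lebesgue density, the inequality also holds with $P'$ ranging instead over the laws with compactly supported $C^\infty$ densities.
\end{theorem}

Over laws with atomless marginals, the worst-case risks for $H_=$, $H$ and $H_*$ are therefore equal. Localization without assumptions is exactly a two-groups problem with local false discovery rate $\ell$. It follows that the limits in Section~\ref{sec-new} are the best possible at each such $P$.

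\begin{theorem}\label{thm-opt}
Suppose that $\mu$ and $\nu$ have no atoms, and let $\varepsilon>0$.
\begin{enumerate}
\item Let $A$ be a Borel set. If statistics $V'$ satisfy $\Pr(|\{k\in H_=:Z_k\in A\}|>V')\le\alpha$ under every law, then $\limsup_N\Pr_P\{V'/N<P_0(A)-\varepsilon\}\le\alpha$.
\item If selection rules $D'$ satisfy $\Pr(|D'\cap H_=|>\gamma|D'|)\le\alpha$ under every law, then $\limsup_N\Pr_P\{|D'|/N>b(\gamma)+\varepsilon\}\le\alpha$.
\end{enumerate}
If $P$ has a Lebesgue density, validity under all $C^\infty$ densities suffices in both parts.
\end{theorem}

We next consider the speed of approach to $b(\gamma)$. Let $d=p+q$ and $|z|=\max(|x|,|y|)$. For $0<\kappa\le1$, let $\mathcal F$ consist of the laws on $[0,1]^d$ with a density $h$ such that
\[
M^{-1}\le h\le M,\qquad|h(z)-h(z')|\le M|z-z'|^\kappa,\qquad\int(\gamma-\ell)_+\,dP\ge M^{-1}.
\]
The last condition keeps $\gamma$ away from the levels at which nothing can be selected. The rule $D$ uses neither $\kappa$ nor $M$.

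\begin{theorem}\label{thm-rate}
Fix $\alpha,\gamma,\kappa,M$, the dimensions and the norms.
\begin{enumerate}
\item There is a constant $C$ such that for every $P\in\mathcal F$, with probability at least $1-C/N$,
\[
|D|/N\ge b(\gamma)-C(\log N/N)^{\kappa/(2\kappa+d)} .
\]
\item Let $M$ be sufficiently large and $\varepsilon>0$. There is $C'>0$ such that the following holds for all large $N$. If $\Pr(|D'\cap H_=|>\gamma|D'|)\le\alpha$ under all $C^\infty$ densities, then for some $P\in\mathcal F$, with probability at least $1-\alpha-\varepsilon$,
\[
|D'|/N\le b(\gamma)-C'N^{-\kappa/(2\kappa+d)} .
\]
\end{enumerate}
\end{theorem}

One might hope to recover all points of positive dependence by giving up finite-sample validity and asking only for consistency. This fails for continuous densities, a class against which the HHG test is consistent.

\begin{theorem}\label{thm-nocons}
Suppose that, under every continuous density on $[0,1]^2$ with uniform marginals, the rules $D'$ miss an expected number $o(N)$ of points of positive dependence. Then for every $\varepsilon>0$ there is such a density with $P(r\ne1)\le\varepsilon$ and $\limsup_NE|D'|/N\ge1/2$.
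\end{theorem}

The smooth case of Theorem~\ref{thm-reduce}, and Theorems~\ref{thm-rate} and~\ref{thm-nocons}, are proved in the Supplementary Material. The other proofs are in the Appendix.

\section{Examples}

Suppose that $Y$ is a Borel function of $X$ and has no atoms. The graph of the function is $Q$-null, so $P_0=0$, and all but $o_P(N)$ observations are certified. No regularity of the function is needed. The same conclusion holds for the uniform law on a circle.

For a bivariate normal law with correlation in $(-1,1)\setminus\{0\}$, almost every observation is a point of dependence. Still, asymptotically only the fraction $\mathrm{TV}(P,Q)<1$ can be certified. Since $r$ is unbounded, $b(\gamma)>0$ for every $\gamma$.

The last example gives a finite-sample statement that does not involve the dimensions. Let $P$ be a mixture of $J$ clouds with weights $\pi_l$, with $X$ and $Y$ independent within each cloud. Assume that, both in $X$ and in $Y$, all distances within clouds are smaller than all distances between clouds. Then $P_0$ has mass $\sum_l\pi_l^2$. If cloud $l$ contains $n_l$ observations, then with probability at least $1-\alpha/N^2$,
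\begin{equation}\label{eq-cloud}
\bar V(\{1,\dots,N\})/N\le\sum_l(n_l/N)^2+10(JL/N)^{1/2}.
\end{equation}
With ten equally likely clouds the certified fraction thus approaches $90\%$, at a rate that is the same for all $p$ and $q$.

To prove \eqref{eq-cloud} we may assume $JL\le N$. Consider a cloud with $n$ observations, and put $t=\lceil(nL)^{1/2}\rceil$. If $n\le t$, it contributes at most $t$ to $\bar V$. Otherwise fix $i$ in the cloud, and rank its other members by distance from $i$, in $X$ and in $Y$, breaking ties at random. The two rankings are independent and uniform. Except with probability $e^{-t^2/n}\le e^{-L}$, some $j$ is among the $t$ farthest in both. Then $\mathcal C(i,j)$ misses at most $2t$ members of the cloud, and $\lambda(i,j)\le n^2/N$. By \eqref{eq-cap} the cloud contributes at most $n^2/N+5(nL)^{1/2}+5L$. Summing over the clouds gives \eqref{eq-cloud}.

\section{Final remarks}

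The restrictions in the theorems have different roles. The proof of validity works for any measurable dissimilarities. The proof of the limit uses finite dimension, and Lemma~\ref{lem-compare} fails in some compact metric spaces, where distinct probability measures agree on all balls (Davies, 1971). Optimality is claimed only for marginals without atoms. If both vectors are discrete, for instance, all observations at an atom share one value of $r$, and more can be certified. The converse also does not apply to procedures that rely on a known modulus of continuity.

The factor $N^3$ in the capacities comes from a union bound, and will make the procedure conservative in small samples. We have not studied its performance numerically. Calibrating the capacities jointly, while keeping validity under every alternative, is a natural next problem.

\appendix
\section{Appendix}

We write $(a)_m=a(a-1)\cdots(a-m+1)$. We use the following case of the minimax theorem of Fan (1953). If $\Phi(g,w)$ is affine in each argument, $w$ ranges over a convex set, and $\Phi$ is continuous in $g$ on a compact convex set, then $\max_g\inf_w\Phi=\inf_w\max_g\Phi$. Our compact set is always $\{g:0\le g\le1\}$ in the weak$^*$ topology of $L^\infty(P)$.

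\subsection{Validity}

\begin{lemma}\label{lem-count}
Attach marks to the observations so that the pairs of observation and mark are independent and identically distributed. Suppose that $\Pr(k\text{ is marked},\,Z_k\in A)\le\tau Q(A)$ for all Borel sets $A$. Then the indicator vector of the marked set lies outside $\mathcal V$ with probability at most $(\alpha/N)\sum_{m=1}^N\tau^m$.
\end{lemma}

Proof: Fix $i\ne j$, condition on $Z_i$ and $Z_j$, and put $n=N-2$. Let $u$ and $v$ be the $\mu$- and $\nu$-measures of the two balls, and let $V$ count the marked members of $\mathcal C(i,j)$. We claim that
\begin{equation}\label{eq-moment}
E\{(V)_m\,\lambda(i,j)^{-m}\}\le\tau^m\qquad(m\ge1).
\end{equation}
We may assume that $uv>0$ and $m\le n$. The quantity $(V)_m$ counts ordered $m$-tuples of distinct marked members of the cell. A given tuple qualifies with probability at most $(\tau uv)^m$. If it does, the margins equal $m+a$ and $m+a'$, where $a\sim\mathrm{Bin}(n-m,u)$ and $a'\sim\mathrm{Bin}(n-m,v)$ are determined by the remaining observations. The inequality of arithmetic and geometric means gives
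\[
E(a+m+\tfrac12)^{-2m}\le E\frac1{(a+1)\cdots(a+2m)}
=\frac{\Pr\{\mathrm{Bin}(n+m,u)\ge2m\}}{(n+m)_{2m}\,u^{2m}},
\]
and likewise for $a'$. The variables $a$ and $a'$ may be dependent, so we apply the Cauchy--Schwarz inequality. The left side of \eqref{eq-moment} is at most
\[
\frac{(n)_m(\tau uv)^m(n+1)^m}{(n+m)_{2m}(uv)^m}=\frac{\tau^m(n+1)^m}{(n+m)_m}\le\tau^m .
\]
If $V>c(i,j)$, then $V-m+1>\lambda(i,j)e^{L/m}$ for some $m\le N$, and hence $(V)_m>\lambda(i,j)^me^L$. By Markov's inequality this has probability at most $\tau^m\alpha/N^3$. Sum over $m$ and $(i,j)$. \done

Marking the members of $H$, with $\tau=1$, proves part 1 of Theorem~\ref{thm-main}.

\subsection{Comparing measures on the tables}

The two radii of $R(z,z')$ come from a single point, so their ratio cannot be chosen. Differentiation theorems for singular measures do not apply to rectangles of uncontrolled shape. We first remove the singular part by a combinatorial argument.

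\begin{lemma}\label{lem-ramsey}
There is $K=K(p,q)$ such that any $z_1,\dots,z_K\in\R^{p+q}$, not necessarily distinct, admit distinct indices $i,j,k$ with $z_j\in R(z_i,z_k)$.
\end{lemma}

Proof: We begin with a standard cone property, as used by Stone (1977). Given $x_0$ and more than $3^p$ further points of $\R^p$, two of the latter satisfy
\begin{equation}\label{eq-cone}
|x-x'|\le\max(|x-x_0|,|x'-x_0|).
\end{equation}
This is clear if one of them equals $x_0$. Otherwise, comparison of volumes gives two points $x=x_0+te$ and $x'=x_0+t'e'$, with $t\ge t'>0$, whose unit directions satisfy $|e-e'|\le1$. Then $|x-x'|\le(t-t')+t'=t$.

Colour each triple $i<j<k$ by the orderings, ties included, of its three $X$-distances and of its three $Y$-distances. By Ramsey's theorem, for large $K$ there are $3^{\max(p,q)}+2$ indices all of whose triples have the same colour. Renumber them $1,2,\dots$ in order, and put $d_{ij}=|x_i-x_j|$.

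Suppose that $d_{ij}>d_{ik}$ for all $i<j<k$. If also $d_{ij}>d_{jk}$ throughout, then \eqref{eq-cone} fails with the last point as $x_0$. If $d_{ij}<d_{jk}$ throughout, it fails with the first point as $x_0$. If $d_{ij}=d_{jk}$ throughout, then $d_{12}=d_{23}=d_{34}=d_{13}$, which contradicts $d_{12}>d_{13}$. Hence $d_{12}\le d_{13}$. The same holds in $Y$, so $z_2\in R(z_1,z_3)$. \done

\begin{lemma}\label{lem-compare}
Let $\rho$ be a finite Borel measure on $\R^{p+q}$. If $\rho\{R(z,z')\}\le Q\{R(z,z')\}$ for $\rho\otimes\rho$-almost all $(z,z')$, then $\rho\le Q$.
\end{lemma}

Proof: Let $B(z,t)$ be the closed ball in the norm $\max(|x|,|y|)$. If $\rho\{B(z,t)\}>0$, draw $z_1,\dots,z_K$ independently from $\rho$ conditioned on this ball. By Lemma~\ref{lem-ramsey} and symmetry, $\Pr\{z_2\in R(z_1,z_3)\}\ge K^{-3}$. Since $R(z_1,z_3)\subseteq B(z,3t)$, the hypothesis bounds the same probability by $Q\{B(z,3t)\}/\rho\{B(z,t)\}$. Therefore
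\[
\rho\{B(z,t)\}\le K^3Q\{B(z,3t)\}\qquad\text{for all $z$ and all $t>0$}.
\]
Let $F$ be compact, with closed $t$-neighbourhood $F_t$. Integrate this inequality over $z\in F_t$ with respect to Lebesgue measure. Fubini's theorem gives $\rho(F)\le3^{p+q}K^3Q(F_{4t})$. Letting $t\downarrow0$ shows that $\rho=gQ$ with $g$ bounded.

Next we use the argument of Jessen, Marcinkiewicz and Zygmund (1935). The Besicovitch covering theorem holds in every finite-dimensional normed space (F\"uredi and Loeb, 1994). Hence the centred maximal operators of $\mu$ and $\nu$ are of weak type $(1,1)$, and so bounded on $L^2$. Their composition dominates the maximal operator of $Q$ over products of centred balls, which is thus bounded on $L^2(Q)$. Continuous functions of compact support are dense in $L^2(Q)$. It follows that, for $Q$-almost every $z$, the $Q$-average of $g$ over a product of closed balls centred at $z$ tends to $g(z)$ as the two positive radii tend to zero in any manner. A radius may also equal zero if that ball has positive measure, since the average is then a limit of averages with positive radii.

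For $\rho$-almost every $z=(x,y)$, this convergence holds, $z$ lies in the support of $\rho$, and the assumed inequality holds for $\rho$-almost every $z'$. For such $z$ we also have $Q\{R(z,z')\}>0$ for $\rho$-almost every $z'$. Indeed, since $\rho\ll Q$, the point $z$ lies in the support of $Q$, and the set $\{x'=x\}$ is $\rho$-null unless $x$ is an atom of $\mu$; similarly for $y$. Every neighbourhood of $z$ therefore contains a point $z'$ for which the average of $g$ over $R(z,z')$ is defined and at most one. So $g\le1$ holds $\rho$-almost everywhere, and hence $Q$-almost everywhere. \done

\subsection{Proof of part 2 of Theorem~\ref{thm-main}}

The indicator of $R(Z_1,Z_2)$ is a random element of the separable space $L^1(P+Q)$. Let $\mathcal R$ be the support of its law. Its members are indicators, which we identify with sets. Suppose that $0\le g\le1$ and $\int_Rg\,dP\le Q(R)$ for all $R\in\mathcal R$. Then Lemma~\ref{lem-compare} applies to $gP$, so $gP\le Q$, and therefore $gP\le P_0$.

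Apply the minimax theorem to
\[
\Phi(g,w)=\int sg\,dP+\sum_{R\in\mathcal R}w_R\Big\{Q(R)-\int_Rg\,dP\Big\},
\]
with $w\ge0$ finitely supported. We have just shown that $\max_g\inf_w\Phi\le\int s\,dP_0$. So for each $\varepsilon>0$ there are $R_1,\dots,R_J\in\mathcal R$ and $w_l\ge0$ with
\begin{equation}\label{eq-cover}
\int\Big(s-\sum_lw_l1_{R_l}\Big)_+dP+\sum_lw_lQ(R_l)<\int s\,dP_0+\varepsilon .
\end{equation}
The left side is continuous in the $1_{R_l}\in L^1(P+Q)$. The independent sets $R(Z_{2i-1},Z_{2i})$, $i\ge1$, are almost surely dense in $\mathcal R$. Hence, almost surely, \eqref{eq-cover} holds with $R_l=R(Z_{2i_l-1},Z_{2i_l})$ for some indices $i_l$. For $N\ge2\max_l i_l$ and every $v\in\mathcal V$,
\[
\sum_ks(Z_k)v_k\le\sum_k\Big(s-\sum_lw_l1_{R_l}\Big)_+(Z_k)+\sum_lw_l\{c(2i_l-1,2i_l)+2\}.
\]
The strong law of large numbers applies simultaneously to the countably many choices of indices. It gives $\lambda(2i_l-1,2i_l)/N\to Q(R_l)$. By \eqref{eq-cap} and $L=o(N)$, the upper limit of $\bar V/N$ is at most the left side of \eqref{eq-cover}. Thus $\limsup\bar V/N\le\int s\,dP_0$ almost surely.

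For the reverse inequality, mark $k$ when $U_k\le(1-\varepsilon)\ell(Z_k)$. By Lemma~\ref{lem-count} with $\tau=1-\varepsilon$, the marked set belongs to $\mathcal V$ with probability at least $1-1/(N\varepsilon)$. Hence $\bar V/N\ge(1-\varepsilon)\int s\,dP_0-o_P(1)$. \done

\subsection{Proof of Theorem~\ref{thm-select}}

With probability at least $1-\alpha/2$, the indicator of $H$ lies in $\mathcal V$. Given such data, either no $m$ satisfies \eqref{eq-select} and $D$ is empty, or $|D\cap H|-\gamma|D|$ has mean at most $-(2m/\alpha)^{1/2}$ and variance at most $m$. By Chebyshev's inequality it is positive with probability at most $\alpha/2$.

If $\gamma$ is below the essential infimum of $\ell$, then $b(\gamma)=0$ and nothing remains to prove. Otherwise let $s^*$ attain $b(\gamma)$, and put
\begin{equation}\label{eq-mix}
s=(1-\varepsilon)s^*+\varepsilon1\{\ell<\gamma\}.
\end{equation}
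Then $\int s\,dP\ge b(\gamma)-\varepsilon$ and $\int s(\ell-\gamma)\,dP\le-\varepsilon\int(\gamma-\ell)_+\,dP<0$. Scale the vector of the $s(Z_k)$ down so that its sum is $\lfloor\sum_ks(Z_k)\rfloor$. By Theorem~\ref{thm-main}, it satisfies \eqref{eq-select} with probability tending to one. So the chosen $m$ is at least $N\{b(\gamma)-\varepsilon\}-o_P(N)$, and $|D|=m+O_P(N^{1/2})$. \done

\subsection{Proof of Theorem~\ref{thm-reduce} for fixed marginals}

We use two standard facts. Write $\langle t\rangle$ for the fractional part of $t$.

(F1) Let $\xi$ be a finite measure under which a real function $u$ has an absolutely continuous law. For any constants $a_n$ and any measurable function $t$ with values in $[0,1]$,
\[
\xi\{\langle nu+a_n\rangle<t\}\to\int t\,d\xi .
\]
For constant $t$ this follows from the Riemann--Lebesgue lemma and Weyl's criterion. It extends to simple $t$ by restricting $\xi$, and then to all $t$ by approximation from above and below.

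(F2) Let $\sigma_{k,n}\to\sigma_k$ setwise for $k=1,\dots,N$, where all these measures are bounded by one finite measure $\xi$. Then $\int\varphi\,d(\otimes_k\sigma_{k,n})\to\int\varphi\,d(\otimes_k\sigma_k)$ for every bounded measurable $\varphi$. Indeed, the densities with respect to $\xi^{\otimes N}$ are bounded by one, and indicators of product sets span a dense subspace of $L^1(\xi^{\otimes N})$.

The idea is to replace $P_0$ by the restriction of $Q$ to a finely striped set, and to compress the rest of $P$ between the stripes. Replacing a bounded density by an indicator while preserving marginals is a classical device; see Gutmann et al.\ (1991).

Put $r_0=\min(r,1)$, $r_1=(r-1)_+$ and $P_1=P-P_0=r_1Q+P_s$. As the marginals have no atoms, there are Borel functions $u$ and $v$ that are uniform on $[0,1]$ under $\mu$ and $\nu$. Let $W_n=\langle nu(x)+nv(y)\rangle$. For $\varepsilon\in(0,1)$ define
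\[
\sigma_{0,n}=1\{W_n<(1-\varepsilon)r_0\}\,Q,\qquad
\sigma_{1,n}=(1-\varepsilon)\big[\varepsilon^{-1}r_11\{W_n>1-\varepsilon\}\,Q+P_s\big].
\]
These measures are bounded by $\varepsilon^{-1}(P+Q)$. By (F1) they converge setwise to $(1-\varepsilon)P_0$ and $(1-\varepsilon)P_1$. Applying (F1) with $x$ fixed, and then with $y$ fixed, shows that the marginal densities of $\sigma_{0,n}+\sigma_{1,n}$ with respect to $\mu$ and $\nu$ converge almost everywhere to $1-\varepsilon$.

Restrict both measures to the product of the two sets on which these marginal densities are at most one, and keep the same notation. The complement of this product has $(P+Q)$-measure tending to zero, so the limits are unchanged. The marginals of $\sigma_{0,n}+\sigma_{1,n}$ now fall short of $\mu$ and $\nu$ by non-negative atomless measures $\mu_n$ and $\nu_n$ of equal mass.

Let $\zeta_n$ be a coupling of $\mu_n$ and $\nu_n$ that is singular with respect to $\mu_n\otimes\nu_n$. To obtain one, choose a uniformly distributed function for each normalized measure, and couple so that the two functions are equal. This coupling is carried by the product of the sets where $d\mu_n/d\mu>0$ and $d\nu_n/d\nu>0$. On that product $Q$ is equivalent to $\mu_n\otimes\nu_n$, so $\zeta_n$ is also singular with respect to $Q$.

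The law $P'_n=\sigma_{0,n}+\sigma_{1,n}+\zeta_n$ has marginals $\mu$ and $\nu$. The two families of stripes are disjoint, so its density ratio equals one $\sigma_{0,n}$-almost everywhere. Expand $(P_n')^{\otimes N}$ and discard the terms containing $\zeta_n$. Monotonicity of the loss gives
\begin{equation}\label{eq-expand}
E_{P'_n}\Lambda(Z;H_=)\ge\sum_{I\subseteq\{1,\dots,N\}}\int\Lambda(z;I)\prod_{k\in I}\sigma_{0,n}(dz_k)\prod_{k\notin I}\sigma_{1,n}(dz_k).
\end{equation}
By (F2), the right side tends to $(1-\varepsilon)^NE_P\Lambda(Z;H_*)$. Let $\varepsilon\downarrow0$. \done

\subsection{Proof of Theorem~\ref{thm-opt}}

By Theorem~\ref{thm-reduce}, both guarantees hold under $P$ with $H_*$ in place of $H_=$. Part 1 follows because $|\{k\in H_*:Z_k\in A\}|/N\to P_0(A)$.

For part 2, given the data and $D'$, the count $|D'\cap H_*|$ is a sum of independent Bernoulli variables with means $\ell(Z_k)$. By Hoeffding's inequality, with probability at least $1-\alpha-N^{-2}$,
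\begin{equation}\label{eq-budget}
\sum_{k\in D'}\{\ell(Z_k)-\gamma\}\le(N\log N)^{1/2}.
\end{equation}
For every $t\ge0$,
\[
|D'|\le\sum_{k=1}^N[1-t\{\ell(Z_k)-\gamma\}]_++t\sum_{k\in D'}\{\ell(Z_k)-\gamma\}.
\]
The minimax theorem gives $b(\gamma)=\inf_{t\ge0}\int\{1-t(\ell-\gamma)\}_+\,dP$. Choose $t$ that comes within $\varepsilon/2$ of the infimum, and apply the law of large numbers. \done

\section{Supplementary Material}

\subsection{Proof of Theorem~\ref{thm-reduce} for smooth densities}

The measures $P_0$ and $P_1$ depend continuously on $P$ in total variation, and hence so does $E_P\Lambda(Z;H_*)$. We may therefore assume that $P$ has a compactly supported $C^\infty$ density $h$, with marginal densities $f$ and $g$. Then $r_0$ and $r_1$ are continuous on the open set $\Omega=\{h>0\}$, and vanish $Q$-almost everywhere outside it. Fix $\varepsilon<1/3$, and choose:
\begin{itemize}
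\item a compact set $F\subset\Omega$ with $P(F)>1-\varepsilon$;
\item a smooth function $0\le\chi\le1$, compactly supported in the open set $\{(z,w):z\in\Omega,\ 0<w<(1-\varepsilon)r_0(z)\}$, with $\chi=1$ when $z\in F$ and $\varepsilon r_0(z)\le w\le(1-2\varepsilon)r_0(z)$;
\item a smooth function $0\le\tilde r_1\le(1-\varepsilon)r_1$, compactly supported in $\Omega$, with $\int(r_1-\tilde r_1)\,dQ\le2\varepsilon$;
\item a smooth probability density $\psi$, compactly supported in $(1-\varepsilon,1)$.
\end{itemize}
Let $W_n=\langle nx^{(1)}+ny^{(1)}\rangle$, where the superscript denotes the first coordinate. The function
\[
h_n(z)=f(x)g(y)\{\chi(z,W_n)+\tilde r_1(z)\psi(W_n)\}
\]
is smooth. Its marginals, divided by $f$ and by $g$, converge uniformly to the values obtained by averaging over $w$, as one integration by parts shows. These values are at most $1-\varepsilon$. For large $n$, the deficits $f_n$ and $g_n$ of the marginals are thus smooth, have a common mass $m_n$, and satisfy $f_n\ge\varepsilon f/2$ and $g_n\ge\varepsilon g/2$.

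Let $F_n$ and $G_n$ be the distribution functions of the first coordinate under $f_n/m_n$ and $g_n/m_n$. Put
\[
k_n(z)=m_n^{-1}f_n(x)g_n(y)\,\psi_n\{F_n(x^{(1)})-G_n(y^{(1)})\},
\]
where $\psi_n\ge0$ is smooth, has period one and has mean one. The marginals of $k_n$ are $f_n$ and $g_n$. By concentrating $\psi_n$ on a short arc we ensure that $Q(k_n>0)<1/n$.

The smooth density $h_n+k_n$ has marginals $f$ and $g$. Its density ratio is one on the set
\[
\{z\in F:\ \varepsilon r_0\le W_n\le(1-2\varepsilon)r_0,\ k_n=0\}.
\]
Let $\sigma_{0,n}$ be $Q$ restricted to this set, and let $\sigma_{1,n}=\tilde r_1\psi(W_n)Q$. Then \eqref{eq-expand} holds for this density. By (F1), the two measures converge setwise to $(1-3\varepsilon)1_FP_0$ and $\tilde r_1Q$, which are within $4\varepsilon$ of $P_0$ and $P_1$ in total variation norm. Apply (F2), and let $\varepsilon\downarrow0$. \done

\subsection{Proof of Theorem~\ref{thm-rate}}

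Constants $C$ depend only on the fixed quantities in the theorem, and we may take $N$ large.

\emph{Part 1.} Put $\eta=(\log N/N)^{1/(2\kappa+d)}$ and $\delta=\eta^\kappa$, so that $N\eta^d\delta^2=\log N$. We claim that for each Borel function $0\le s\le1$, with probability at least $1-C/N$, there is $\hat s\in[0,1]^N$ with
\begin{equation}\label{eq-claim}
\sum_k\hat s_k\ge N\Big(\int s\,dP-C\delta\Big),\qquad\bar V(\hat s)\le N\Big(\int s\ell\,dP+C\delta\Big),
\end{equation}
where $C$ does not depend on $s$. Apply this to \eqref{eq-mix}, with $\varepsilon$ a sufficiently large multiple of $\delta$. Since $\int(\gamma-\ell)_+\,dP\ge1/M$ and $N^{1/2}=o(N\delta)$, the vector $\hat s$, scaled down to the nearest integer sum, satisfies \eqref{eq-select}. Hoeffding's inequality for the final randomization then gives part 1.

To prove \eqref{eq-claim}, call $z$ interior if $B(z,2\eta)$ lies in the unit cube. Setting $s=0$ at the other points changes the integrals by at most $C\eta\le C\delta$, so assume this has been done. Write $B_z=B(z,\eta)$, and define
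\[
w(z)=\frac{s(z)}{P(B_z)},\qquad g(z)=\int_{B_z}w\,dP,\qquad G_k=\frac1{N-1}\sum_{i\ne k}w(Z_i)1\{Z_k\in B_{Z_i}\}.
\]
Then $w\le C\eta^{-d}$ and $\int g\,dP=\int s\,dP$. H\"older continuity and the lower bound on $h$ give $g\le1+C\delta$. By Bernstein's inequality conditional on $Z_k$, with probability at least $1-C/N$ we have $|G_k-g(Z_k)|\le C\delta$ for all $k$. With Hoeffding's inequality for $\sum_k g(Z_k)$, this shows that $\hat s_k=\min(1,G_k)$ satisfies the first inequality in \eqref{eq-claim}.

Given an interior $Z_i$, another observation has both of its distances from $Z_i$ in $[\eta,(1+C_1\delta)\eta]$ with probability at least $C_1^2\delta^2\eta^d/C$. For a large constant $C_1$, with probability at least $1-1/N$, every interior $Z_i$ has such a partner $Z_j$. Then $B_{Z_i}\subseteq R(Z_i,Z_j)$.

Apply Bernstein's inequality to the counts in $B_{Z_i}$ and in the two marginal balls of radius $(1+C_1\delta)\eta$, and use \eqref{eq-cap}. With probability at least $1-C/N$, for all interior $Z_i$, the ball $B_{Z_i}$ contains at most $NP(B_{Z_i})(1+C\delta)$ observations, and $c(i,j)+2\le NQ(B_{Z_i})(1+C\delta)$. Moreover $|Q(B_z)/P(B_z)-1/r(z)|\le C\delta$. Hence every $v\in\mathcal V$ satisfies
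\[
\sum_{k:\,Z_k\in B_{Z_i}}v_k\le NP(B_{Z_i})\{\ell(Z_i)+C\delta\}.
\]
Multiplying by $w(Z_i)/(N-1)$ and summing over $i$ gives
\[
\sum_k\hat s_kv_k\le\frac N{N-1}\sum_is(Z_i)\{\ell(Z_i)+C\delta\}.
\]
Hoeffding's inequality completes the proof of \eqref{eq-claim}.

\emph{Part 2.} Fix $t$ with $1<t<\min(2,1/\gamma)$. Choose a smooth positive function $\varphi$ of period one and mean one, equal to $t$ on $[0,1/4]$, that exceeds $t$ only on a narrow spike. Making the mass of the spike small, and its width much smaller, we can arrange that $\beta=\int_0^1(\gamma\varphi-1)1\{\varphi>t\}$ is positive and as small as we wish. The density $h_\circ(z)=\varphi(x^{(1)}-y^{(1)})$ on $[0,1]^d$ has uniform marginals. It equals $t$ on a cube $G$ of volume $|G|=2\beta/(1-\gamma t)$. Put
\[
\ell_\circ=\min(1,1/h_\circ),\qquad b_\circ=\int_{h_\circ>t}h_\circ+t|G|/2 .
\]

Divide $G$ into equal cubes $G_l$ of side $\eta\asymp N^{-1/(2\kappa+d)}$. Let $e_l$ be the function $e(z)=\prod_{j=1}^d\sin(2\pi z^{(j)})$ on the unit cube, rescaled to $G_l$ and zero elsewhere. For signs $\omega_l$ and $\delta=a\eta^\kappa$, with $0<a\le1$, put $h_\omega=h_\circ+\delta\sum_l\omega_le_l$. These densities have uniform marginals, and belong to $\mathcal F$ if $M$ is large.

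Under $h_\omega$, select $\{h_\circ>t\}$ together with the half of $G$ on which the perturbation is positive. The integral of $\ell-\gamma$ over this set is at most $-\beta+(1-\gamma t)|G|/2=0$. Therefore
\begin{equation}\label{eq-gain}
b(\gamma)\ge b_\circ+c_1\delta,\qquad c_1=|G|\int e_+>0 .
\end{equation}
With $\theta=(1/t-\gamma)^{-1}$, and writing $\ell_\omega$ for $\ell$ under $h_\omega$, we have
\[
|D'|\le\sum_{k=1}^N[1-\theta\{\ell_\circ(Z_k)-\gamma\}]_+
+\theta\sum_{k\in D'}\{\ell_\omega(Z_k)-\gamma\}
+\theta\sum_{k\in D'}(\ell_\circ-\ell_\omega)(Z_k).
\]
The terms of the first sum vanish outside $\{h_\circ>t\}$ and have mean $b_\circ$. That sum is thus $Nb_\circ+O_P(N^{1/2})$. By \eqref{eq-budget}, the second term is at most $\theta(N\log N)^{1/2}=o(N\delta)$ with probability at least $1-\alpha-N^{-2}$. The third equals
\[
\theta t^{-2}\delta\sum_l\omega_lT_l+O(N\delta^2),\qquad T_l=\sum_{k\in D'}e_l(Z_k).
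\]
Here $|T_l|$ is at most the number $n_l$ of observations in $G_l$, and $En_l^2\le C(N\eta^d)^2$.

Draw the signs independently and uniformly. Given the data and $D'$ they remain independent, with means $\tanh(S_l/2)$, where
\[
S_l=\sum_k\log\frac{t+\delta e_l(Z_k)}{t-\delta e_l(Z_k)} .
\]
Given $\omega$, each term has mean and second moment $O(\eta^d\delta^2)$. Hence $ES_l^2\le Ca^2$. Separating the conditional mean from the fluctuation gives
\[
E\Big|\sum_l\omega_lT_l\Big|\le\sum_l(ES_l^2\,En_l^2)^{1/2}+\Big(\sum_lEn_l^2\Big)^{1/2}\le CN(a+\eta^{d/2}).
\]
By Markov's inequality, $|D'|\le N(b_\circ+c_1\delta/2)$ with probability at least $1-\alpha-Ca-o(1)$ on average over $\omega$, and therefore for some $\omega$. Choose $a$ small, and compare with \eqref{eq-gain}. \done

\subsection{Proof of Theorem~\ref{thm-nocons}}

For a continuous function $a:[0,1]\to[0,1]$ symmetric about $1/2$, the density $1+a(x)\sin(2\pi x)\sin(2\pi y)$ has uniform marginals. If $a>0$ everywhere, then $P(r>1)\ge1/2$. Let $\psi_k\ge0$ be continuous and even, with period one and mean one, and positive on a set of measure at most $\varepsilon2^{-k-1}$ per period.

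Start from $a_0=0$ and $N_0=1$. At stage $k$ choose $\delta_k>0$ with $\delta_k\max\psi_k\le2^{-k}/N_{k-1}$. The assumption, applied to the positive function $a_{k-1}+\delta_k$, gives a sample size $N_k>N_{k-1}$ at which $E|D'|/N_k>1/2-1/k$. By (F1) and (F2), the same inequality holds for $a_k(x)=a_{k-1}(x)+\delta_k\psi_k(n_kx)$ if the integer $n_k$ is large enough.

The $a_k$ converge uniformly to a continuous function $a\le1$, with $\max|a-a_k|\le2^{-k}/N_k$. Samples of size $N_k$ under $a$ and under $a_k$ are therefore within $2^{-k}$ in total variation. So $\limsup_NE|D'|/N\ge1/2$ under $a$. Finally, the density is at most $2$ and $\{a>0\}$ has measure at most $\varepsilon/2$. Thus $P(r\ne1)\le\varepsilon$. \done

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? \emph{Electron. J. Statist.} 14, 3487--3524.

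Berentsen, G. D. and Tj{\o}stheim, D. (2014). Recognizing and visualizing departures from independence in bivariate data using local Gaussian correlation. \emph{Statist. Comput.} 24, 785--801.

Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. \emph{Ann. Statist.} 48, 1281--1303.

Chen, Y. and Dubey, P. (2024). DiPMInd: distance profile based mutual independence testing for random objects. arXiv:2412.06766.

Davies, R. O. (1971). Measures not approximable or not specifiable by means of balls. \emph{Mathematika} 18, 157--160.

Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.

Efron, B., Tibshirani, R., Storey, J. D. and Tusher, V. (2001). Empirical Bayes analysis of a microarray experiment. \emph{J. Amer. Statist. Assoc.} 96, 1151--1160.

Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 42--47.

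F\"uredi, Z. and Loeb, P. A. (1994). On the best constant for the Besicovitch covering theorem. \emph{Proc. Amer. Math. Soc.} 121, 1063--1073.

Genovese, C. R. and Wasserman, L. (2006). Exceedance control of the false discovery proportion. \emph{J. Amer. Statist. Assoc.} 101, 1408--1417.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statist. Sci.} 26, 584--597.

Gorsky, S. and Ma, L. (2022). Multi-scale Fisher's independence test for multivariate dependence. \emph{Biometrika} 109, 569--587.

Gutmann, S., Kemperman, J. H. B., Reeds, J. A. and Shepp, L. A. (1991). Existence of probability measures with given marginals. \emph{Ann. Probab.} 19, 1781--1797.

Heller, R., Heller, Y. and Gorfine, M. (2013). A consistent multivariate test of association based on ranks of distances. \emph{Biometrika} 100, 503--510. arXiv:1201.3522.

Holland, P. W. and Wang, Y. J. (1987). Dependence function for continuous bivariate densities. \emph{Comm. Statist. Theory Methods} 16, 863--876.

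Jessen, B., Marcinkiewicz, J. and Zygmund, A. (1935). Note on the differentiability of multiple integrals. \emph{Fund. Math.} 25, 217--234.

Ma, L. and Mao, J. (2019). Fisher exact scanning for dependency. \emph{J. Amer. Statist. Assoc.} 114, 245--258.

Michel, L., N\"af, J. and Meinshausen, N. (2020). High probability lower bounds for the total variation distance. arXiv:2005.06006.

Pan, W., Wang, X., Zhang, H., Zhu, H. and Zhu, J. (2020). Ball covariance: a generic measure of dependence in Banach space. \emph{J. Amer. Statist. Assoc.} 115, 307--317.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.

Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. \emph{J. Amer. Statist. Assoc.} 102, 901--912.

\emph{The post-hoc test for local dependence} (2025). arXiv:2512.20280.

Wang, X., Zhu, J., Pan, W., Zhu, J. and Zhang, H. (2024). Nonparametric statistical inference via metric distribution function in metric spaces. \emph{J. Amer. Statist. Assoc.} 119. arXiv:2107.07317.

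Zhou, H. and M\"uller, H.-G. (2025). Association and independence test for random objects. arXiv:2505.01983.
\par\endgroup

\end{document}
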